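# Pessimistic MDPs Need Memory: Sharp Rates For Halting Rules In Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A pessimistic MDP (P-MDP) is a learned model that sends untrustworthy rollouts to an absorbing HALT state. In MOReL, the decision to halt ignores both the reward and the history of the rollout. We ask what it costs to ignore the history. We measure a comparator policy by its *exposure* $\phi$, a graded version of the discounted hitting time of the unknown set. At effective horizon $H$, we determine the optimal sub-optimality of three classes of reward-independent halting rules, up to universal constants. It is $\min\{1,H^{1/4}\phi^{1/2}\}$ for known/unknown partitions, $\min\{H^{1/2}\phi,\phi^{2/3}\}$ for arbitrary memoryless halting probabilities and penalties, and $\phi$ for rules with memory. A counter with logarithmically many states attains the last rate without tuning. For tabular data, we show that partitions need $\tilde\Theta(C|S|H^5/\epsilon^3)$ samples under single-policy concentrability $C$, whereas the counter attains the minimax rate $\tilde O(C|S|H^3/\epsilon^2)$.

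## 1 Introduction

Model-based offline reinforcement learning (RL) fits a simulator to logged data and optimizes a policy inside it. Because the optimizer seeks out the simulator's errors, some safeguard is needed. Kidambi et al. [1] proposed MOReL, which labels each state-action pair as known or unknown and ends a rollout, with a penalty, at the first unknown pair. The labels do not depend on the reward. One P-MDP therefore serves many tasks and can be handed to any planner.

The guarantee in [1] involves the hitting time of the unknown set. It is nearly minimax optimal in the infinite-data limit, where each pair is either perfectly known or never observed. With finite data, most pairs lie between these extremes, and it is no longer clear when a rollout should halt.

Consider $k$ pairs, each with model error $u$. One policy crosses a single one of them, chosen at random. Another crosses all $k$ with probability $1/k$, and otherwise crosses none. Both visit each pair equally often, so a per-step penalty charges them equally. But Hellinger errors add in squares along a trajectory. The first policy's value can be wrong by order $u$, and the second's only by order $u/\sqrt k$. This suggests that a halting rule should remember the uncertainty it has already met.

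**Our Contributions:** We show that memory is both necessary and sufficient for an optimal P-MDP.

- We construct a P-MDP with a small counter. Its value is a lower bound on the true value and is within a constant multiple of the exposure (Theorem 1). A deterministic rule with memory does the same.
- We find the optimal rates of partitions, memoryless rules, and rules with memory (Theorem 3). The lower bounds allow the rule to depend arbitrarily on the learned model and on the target accuracy.
- For tabular data, the counter needs no coverage assumption or minimum sample size (Theorem 4). Its guarantee is tight up to logarithms for every profile of counts along the comparator's trajectory (Proposition 5).
- We determine the sample complexity of partitions (Theorem 6). It exceeds the minimax rate by a factor $H^2/\epsilon$, even if the partition is tuned on the true environment from exponentially many candidates.

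## 2 Related Work

**Reward-independent pessimism.** Known/unknown partitions go back to $E^3$ [4], and are used offline in [1, 5]. MOPO [2] instead subtracts a penalty at each step. The closest algorithm to ours is TATU [3], which truncates a rollout when its accumulated total variation error passes a fixed threshold. The idea of accumulating uncertainty is thus not new. However, the sub-optimality bound in [3] keeps a term of the order of the whole value range, and that work does not show that accumulation is needed. We know of no earlier lower bounds separating these classes of rules.

**Reward-dependent pessimism.** The tabular minimax sample complexity is $\tilde\Theta(C|S|H^3/\epsilon^2)$ [6, 7]. It is attained in [7] by penalties computed from the variance of the value function. Yin and Wang [8] give an instance-dependent bound for such penalties. Its leading term can be smaller than ours for a particular reward, but its burn-in and remainder depend on the smallest positive behavior occupancy. Wang et al. [9] obtain horizon-free bounds by max-min planning over a set of models. All these methods adapt their pessimism to the reward, and lie outside the classes we compare.

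**Techniques.** Accumulated squared Hellinger distance is a classical way to compare path laws [10], and a version of inequality (1) below is used in [9]. Our simulation lemma combines the total variance argument [11] with the increasing weights used to prove Fefferman's martingale inequality [12]. The counter is a form of Morris's approximate counting [13]. We use the leave-one-out method of [14] for concentration. One of our memoryless rules is a pessimistic analogue of the inverse-count bonus of [15].

## 3 Problem Formulation

An **MDP** is a tuple $(S,A,r,P,\rho_0,\gamma)$ with $r\in[0,1]$ and $\gamma\in[3/4,1)$. The spaces are finite, and the available actions may depend on the state. The planner knows $r$ and $\rho_0$. Write $H=1/(1-\gamma)$, $x=(s,a)$ and $P_x=P(\cdot|s,a)$. Values are normalized:
$$J(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(x_t)=\mathbb E\,r(x_T).$$
Here $T$ is independent of the trajectory, with $\Pr(T=t)=(1-\gamma)\gamma^t$. We write $d^\pi$ for the law of $x_T$.

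A **certified model** consists of a kernel $\hat P$ and error bounds $u:S\times A\to[0,1]$. The true kernel is *consistent* with it if
$$\min\{1,\,2D_{\rm Hel}(P_x,\hat P_x)\}\le u(x)\quad\text{for all }x,\qquad D_{\rm Hel}^2(p,p')=\sum_s\big(\sqrt{p(s)}-\sqrt{p'(s)}\big)^2 .$$
The detector in [1] certifies total variation instead. The two distances agree up to constants for Gaussians with a common covariance, the model family used there. Section 4.2 obtains $u$ directly from counts.

For every $f:S\to[-1,1]$, consistency gives
$$|(\hat P_x-P_x)f|\le u(x)\sqrt{\mathrm{Var}_{P_x}f}+2u(x)^2. \tag{1}$$
This is trivial when $u(x)=1$. Otherwise, center $f$ under $P_x$, write $\hat p-p=2\sqrt p(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$, and apply Cauchy–Schwarz.

## 4 Algorithmic Framework

We first define the P-MDPs to be compared, and then give our construction.

**Definition 1** (Halting rule). A halting rule has a countable memory set, an initial memory $m_0$, and a possibly random update taking $(m,x)$ to a new memory $m'$ or to HALT. Its P-MDP has states $(s,m)$ and HALT. Playing $x$ earns $r(x)$, updates the memory and, unless the rule halts, draws $s'\sim\hat P_x$. HALT is absorbing with reward $-\kappa\le0$. The rule may depend on $(\hat P,u,\rho_0,\gamma)$, but not on $r$.

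- A *memoryless* rule halts with a probability $h(x)$. It may also subtract an arbitrary reward-independent penalty $b(x)$ from the reward.
- A *partition* is a memoryless rule with $h\in\{0,1\}$ and $b=0$. Pairs with $h=1$ are *flagged*.

MOReL uses a partition and MOPO uses a memoryless rule. The planner returns any deterministic stationary policy $\hat\pi$ that is optimal at every state of the P-MDP. We write $\hat J$ for normalized value in the P-MDP. A policy that uses memory is deployed by simulating that memory, and it may act arbitrarily after a simulated HALT.

> **Algorithm 1: P-MDP with a counter**
>
> 1. **Require** a certified model $(\hat P,u)$. Set $\kappa=1$.
> 2. The memory is a number $w\in G=\{0\}\cup\{2^{-j}:j\ge0\}$, initially $0$.
> 3. At the pair $x$, set $y=\min\{1,\,w^2+36u(x)^2\}$.
> 4. If $\sqrt y\in G$, set $w'=\sqrt y$. Otherwise draw $w'$ from the two neighbors of $\sqrt y$ in $G$, so that $\mathbb E[w'^2]=y$.
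> 5. Halt with probability $(w'-w)/(1-w)$. Otherwise continue with memory $w'$.
> 6. **Return** the planner's policy $\hat\pi$ for the resulting P-MDP.

If every positive value of $u$ is at least $u_{\min}$, the P-MDP uses at most $1+\log_2(1/u_{\min})$ memory states.

**A deterministic variant:** Keep $\kappa=1$ and store $(w,\beta)$, initially $(0,0)$. Update
$$w'=\min\{1,\sqrt{w^2+36u(x)^2}\},\qquad \beta'=\beta/\gamma+w'-w,$$
and halt when $\beta'\ge\gamma$. This is a hard partition of histories.

### 4.1 Theoretical Results

Our bounds use the following measure of a policy's reliance on uncertain transitions.

**Definition 2** (Exposure). For a stationary policy $\pi$ run in the true MDP,
$$\Phi(\pi)=\mathbb E\Big[\min\Big\{1,\Big(\sum_{t<T}u(x_t)^2\Big)^{1/2}\Big\}\Big].$$

If $u$ is the indicator of a set $\mathcal U$ with hitting time $T_{\mathcal U}$, then $\Phi=\gamma\,\mathbb E[\gamma^{T_{\mathcal U}}]$. More generally, if $u\le\alpha$ outside $\mathcal U$, then $\Phi\le\alpha\sqrt H+\mathbb E[\gamma^{T_{\mathcal U}}]$. The corresponding bound in [1], for total variation error $\alpha$, has order $\alpha H+\mathbb E[\gamma^{T_{\mathcal U}}]$.

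**Theorem 1** (Policy value with memory). *Let $P$ be consistent with $(\hat P,u)$. For every reward, every stationary policy of the P-MDP of Algorithm 1 satisfies $\hat J\le J$. Every stationary policy $\pi$ of the original MDP satisfies*
$$J(\pi)-18\,\Phi(\pi)\le\hat J(\pi)\le J(\pi).$$
*The deterministic variant satisfies the same statements with $24$ in place of $18$.*

Since $J(\hat\pi)\ge\hat J(\hat\pi)\ge\hat J(\pi)$, we obtain a bound on sub-optimality.

**Corollary 2.** *Algorithm 1 satisfies $J(\pi)-J(\hat\pi)\le18\,\Phi(\pi)$ for all stationary $\pi$ simultaneously.*

To compare classes $\mathcal C$ of rules at a fixed $\gamma$, define
$$R_{\mathcal C}(\phi)=\sup_{(\hat P,u,\rho_0)}\ \inf_{\text{rule}\in\mathcal C}\ \sup_{P,\,r,\,\pi,\,\hat\pi}\ \big[J(\pi)-J(\hat\pi)\big].$$
The outer supremum is over models of any finite size. The inner one is over consistent $P$, all rewards, stationary $\pi$ with $\Phi(\pi)\le\phi$, and all possible planner outputs.

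**Theorem 3** (The price of forgetting). *For $\phi\in(0,1]$, the following hold up to universal constant factors.*

| Class $\mathcal C$ | $R_{\mathcal C}(\phi)$ |
|---|---|
| Partitions | $\min\{1,\ H^{1/4}\phi^{1/2}\}$ |
| Memoryless rules | $\min\{H^{1/2}\phi,\ \phi^{2/3}\}$ |
| Rules with memory, randomized or deterministic | $\phi$ |

Softening a partition therefore recovers only part of the loss. The best memoryless rule still loses a factor $\min\{\sqrt H,\phi^{-1/3}\}$, even when it is told $\phi$. Algorithm 1 is not told $\phi$. When $u$ takes only the values $0$ and $1$, Algorithm 1 reduces to MOReL's partition. This explains why the separation is invisible in the infinite-data analysis of [1].

### 4.2 Tabular Implementation

Suppose we observe $n(x)$ independent next states from each pair $x$, with $N=\sum_x n(x)\ge1$. Let $\hat P$ be the empirical kernel. For $\delta\in(0,1/2]$ and a large universal constant $c_0$, set
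$$u(x)=\min\{1,\sqrt{L/n(x)}\},\qquad L=c_0\log^2(|S||A|N/\delta).$$
Let $\Phi_n$ denote the exposure computed with $\min\{1,n(x)^{-1/2}\}$ in place of $u(x)$.

We also consider *$C$-covered data*. Here the $N$ pairs are drawn i.i.d. from a distribution $\mu$, and $d^{\pi^*}\le C\mu$ for some deterministic optimal policy $\pi^*$.

**Theorem 4** (Upper bound). *For any counts and any fixed reward, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$J(\pi)-J(\hat\pi)\le18\sqrt L\,\Phi_n(\pi)\quad\text{for all stationary }\pi.$$
*For $C$-covered data, $J(\pi^*)-J(\hat\pi)\le18\sqrt{2LC|S|H/N}$ with probability at least $1-2\delta$.*

For example, suppose that with probability $p$ the comparator starts and remains in a region with counts $n\ge H$, and that it otherwise meets no uncertainty. Then $\Phi_n\le p\sqrt{H/n}$. Averaging squared errors over the occupancy, as concentrability bounds do, gives $\sqrt{pH/n}$. Summing errors, as in [2], gives $pH/\sqrt n$. Both can be larger by an unbounded factor.

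The next result shows that $\Phi_n$ is the right quantity for every count profile.

**Proposition 5** (Lower bound). *Take any MDP, stationary policy $\pi$ and counts $n$, with $\phi=\Phi_n(\pi)>0$. There is a family of MDPs whose states are the pairs $x$ and two exactly known absorbing states. Each state $x$ has two actions, sampled $n(x)$ times each. Until absorption, every trajectory follows the state-action chain of $\pi$, so every policy has exposure $\Phi_n$ at most $\phi$. Every offline algorithm has expected sub-optimality at least*
$$\frac{\phi}{104\log_2(8/\phi)}$$
*on some member of the family.*

Finally, we determine what partitions can achieve with the empirical model. As in [1], unsampled pairs must be flagged.

**Theorem 6** (Sample complexity of partitions). *For $C$-covered data, a suitable count threshold has sub-optimality $O\big((LC|S|H^2/N)^{1/3}\big)$ with probability at least $1-2\delta$.*

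*Conversely, there is a universal $c>0$ such that the following holds for all $|S|\ge6$, $C\ge20$ and $N\ge1$. Let any procedure build at most $e^{c|S|}$ partitions from the observed transitions. Let one of them, together with $\kappa\ge0$, then be selected with full knowledge of $r$ and $P$. On some $C$-covered instance with at most $|S|$ states and five actions, with probability at least $c$,*
$$J(\pi^*)-J(\hat\pi)\ge c\min\{1,(C|S|H^2/N)^{1/3}\}.$$

In terms of the unnormalized error $\epsilon=H(J(\pi^*)-J(\hat\pi))<cH$, partitions need $\tilde\Theta(C|S|H^5/\epsilon^3)$ samples. Algorithm 1 needs $\tilde O(C|S|H^3/\epsilon^2)$.

## 5 Conclusions

A P-MDP can be built without the reward and still attain the optimal rate, provided its halting rule remembers the uncertainty accumulated along the rollout. Partitions and per-step penalties cannot do so, and we have determined what each loses.

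Our results are theoretical and assume exact planning. The lower bound for general memoryless rules is proved for certified models, and the tabular results assume independent transitions. The optimal rate for a fixed number of memory states, greater than one, remains open.

## References

[1] R. Kidambi, A. Rajeswaran, P. Netrapalli, T. Joachims. MOReL: Model-based offline reinforcement learning. NeurIPS 2020. arXiv:2005.05951.

[2] T. Yu et al. MOPO: Model-based offline policy optimization. NeurIPS 2020.

[3] J. Zhang et al. Uncertainty-driven trajectory truncation for data augmentation in offline reinforcement learning. ECAI 2023. arXiv:2304.04660.

[4] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.

[5] Y. Liu, A. Swaminathan, A. Agarwal, E. Brunskill. Provably good batch reinforcement learning without great exploration. NeurIPS 2020.

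[6] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS 2021.

[7] G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. Annals of Statistics, 2024. arXiv:2204.05275.

[8] M. Yin, Y.-X. Wang. Towards instance-optimal offline reinforcement learning with pessimism. NeurIPS 2021. arXiv:2110.08695.

[9] Z. Wang, D. Zhou, J. C. S. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.

[10] Yu. Kabanov, R. Liptser, A. Shiryaev. On the variation distance for probability measures defined on a filtered space. Probability Theory and Related Fields, 1986.

[11] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

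[12] A. Garsia. *Martingale Inequalities*. Benjamin, 1973.

[13] R. Morris. Counting large numbers of events in small registers. Communications of the ACM, 1978.

[14] A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT 2020.

[15] H. Lee, M.-h. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR 2025.

## A Theoretical Results: Proofs For Section 4.1

All upper bounds follow from one lemma. Fix a rule with $\kappa=1$ and no penalty, and a stationary policy of its P-MDP. Its P-MDP value function $V$ takes values in $[-1,1]$.

Run this policy in the true MDP while simulating the rule. Let $\tau$ be the step whose memory update returns HALT, and put
$$\zeta=\min\{T,\tau\},\qquad q=\Pr(\tau<T)=\mathbb E\gamma^{\tau+1},\qquad u_t=u(x_t).$$
For $t<\zeta$, let $\Delta_t=(\hat P_{x_t}-P_{x_t})V(\cdot,m_{t+1})$, and set $D=\mathbb E\sum_{t<\zeta}|\Delta_t|$. We use the convention $0/0=0$.

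**Lemma 7** (Weighted simulation lemma). *We have*
$$J-2q-D\le\hat J\le J-q+D. \tag{2}$$
*Suppose (1) holds for every function $V(\cdot,m)$. Then $D\le3\,\mathbb E\sum_{t<\zeta}u_t$. Moreover, if $w_t=w(m_t)\in[0,1]$ is nondecreasing in $t$, then*
$$D\le\tfrac12\,\mathbb Ew_\zeta+6\,\mathbb E\sum_{t<\zeta}\frac{u_t^2}{w_{t+1}}. \tag{3}$$

*Proof.* For $t\le\zeta$, write $V_t=V(s_t,m_t)$ and
$$Y_t=\begin{cases}\hat P_{x_t}V(\cdot,m_{t+1})&t<\zeta,\\ r(x_t)&t=T\le\tau,\\ -1&t=\tau<T.\end{cases}$$
By the Bellman equation, $V_t$ is the mean of $Y_t$ given the history up to $(s_t,m_t)$ and the event $t\le\zeta$. If we condition further on $(x_t,m_{t+1})$ and on $t<\zeta$, then $V_{t+1}$ has mean $Y_t-\Delta_t$. Call its conditional variance $\sigma_t^2$.

Since $\mathbb E\zeta\le H$, we may sum these identities over $t$. This gives
$$\hat J=\mathbb EY_\zeta+\mathbb E\sum_{t<\zeta}\Delta_t .$$
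The difference $r(x_T)-Y_\zeta$ lies in $[1,2]$ if $\tau<T$ and is zero otherwise. This proves (2). Since $\sigma_t\le1$, inequality (1) gives $|\Delta_t|\le3u_t$.

For (3), Jensen's inequality gives $\mathbb E\sum_{t\le\zeta}w_tV_t^2\le\mathbb E\sum_{t\le\zeta}w_tY_t^2$. For $t<\zeta$, both $Y_t$ and $Y_t-\Delta_t$ lie in $[-1,1]$, so
$$w_tY_t^2\le w_{t+1}(Y_t-\Delta_t)^2+2|\Delta_t|.$$
Also, $(Y_t-\Delta_t)^2$ is the conditional mean of $V_{t+1}^2-\sigma_t^2$. Cancelling the terms $w_tV_t^2$ for $t\ge1$ yields
$$\mathbb E\sum_{t<\zeta}w_{t+1}\sigma_t^2\le\mathbb Ew_\zeta+2D.$$
By (1) and the AM–GM inequality, $|\Delta_t|\le\frac14w_{t+1}\sigma_t^2+3u_t^2/w_{t+1}$. Hence
$$D\le\tfrac14\mathbb Ew_\zeta+\tfrac12D+3\,\mathbb E\sum_{t<\zeta}u_t^2/w_{t+1},$$
which is (3). ∎

Applying (2) to both $\pi$ and $\hat\pi$ gives
$$J(\pi)-J(\hat\pi)\le(2q+D)_\pi+(D-q)_{\hat\pi}. \tag{4}$$

**Proof of Theorem 1.** By (2), it suffices to show that $D\le q$ for every policy, and then to bound $q$ for policies that ignore the memory.

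*Algorithm 1.* Neither $q$ nor $D$ depends on what happens after $\tau$. We may therefore let the counter and the policy keep running regardless of the halting coins, with arbitrary actions once $w=1$. Given this run and $T$, the survival probabilities $(1-w_{t+1})/(1-w_t)$ telescope to $1-w_T$. Thus $q=\mathbb Ew_T$.

We claim that, conditionally on $(w,x)$,
$$\mathbb E\big[u(x)^2\,\mathbf 1\{w'<1\}/w'\big]\le\tfrac1{12}\,\mathbb E[w'-w].$$
This is trivial if $u(x)=0$ or $y=1$. Otherwise, let $a>0$ be the smallest possible value of $w'$. Then $w\le a\le w'\le2a$, so
$$36u(x)^2=\mathbb E[(w'-w)(w'+w)]\le3a\,\mathbb E[w'-w],$$
and the claim follows.

Since $w_{t+1}<1$ for $t<\zeta$, summing the claim over $t<T$ bounds the expected sum in (3) by $q/12$. Therefore $D\le q/2+q/2=q$.

If $\pi$ ignores the memory, condition on its trajectory and on $T$. The conditional mean of $w_T^2$ is at most $\min\{1,36\sum_{t<T}u_t^2\}$. By Jensen's inequality, $q\le6\Phi(\pi)$.

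*The deterministic variant.* Again continue the updates after $\tau$. They give
$$\gamma^t\beta_t=\sum_{i<t}\gamma^{i+1}(w_{i+1}-w_i)=\mathbb E_T\,w_{\min\{t,T\}},$$
where $\mathbb E_T$ averages over $T$ alone. Since $\beta_\tau<\gamma\le\beta_{\tau+1}$,
$$\mathbb E_T\,w_\zeta\le\gamma^{\tau+1}\le\gamma^{-1}\,\mathbb E_T\,w_T.$$
This also holds if $\tau=\infty$, because then $\gamma^t\beta_t\to0$.

For $t<\tau$ we have $w_{t+1}\le\beta_{t+1}<1$, so $36u_t^2=w_{t+1}^2-w_t^2\le2w_{t+1}(w_{t+1}-w_t)$. By (3), $D\le(\frac12+\frac13)\mathbb Ew_\zeta\le q$. Finally, $q\le6\Phi(\pi)/\gamma\le8\Phi(\pi)$. ∎

**Proof of Theorem 3: upper bounds.** Theorem 1 covers rules with memory.

*Partitions.* Flag $x$ when $u(x)>\alpha$, and suppose $\alpha\sqrt H\le1$. The constant weight $w=\alpha\sqrt H$ in (3) gives $D\le\frac{13}2\alpha\sqrt H$ for every policy. By (4),
$$J(\pi)-J(\hat\pi)\le2q_\pi+13\alpha\sqrt H. \tag{5}$$
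Markov's inequality gives $q_\pi\le\phi/\alpha$. Taking $\alpha=\phi^{1/2}H^{-1/4}$ yields $15H^{1/4}\phi^{1/2}$. If this choice has $\alpha\sqrt H>1$, use the trivial bound $1$.

*Memoryless rules.* Every stationary policy satisfies
$$\mathbb E\sum_{t<\zeta}h(x_t)\le q\le\mathbb E\min\Big\{1,\sum_{t<T}h(x_t)\Big\},$$
and $h(x_t)<1$ for $t<\zeta$. We give two rules.

First, take $h=\min\{1,6u^2/\omega\}$ with $\omega=\phi^{2/3}$. The constant weight $\omega$ gives $D\le\omega/2+q$. Since $\min\{1,z\}\le\min\{1,\sqrt z\}$, we have $q_\pi\le\sqrt{6/\omega}\,\phi$. So (4) is at most $\omega+3q_\pi\le9\phi^{2/3}$.

Second, take $h=\min\{1,3u\}$. Then $D\le q$, so (4) is at most $3q_\pi$. Put $W_t=\min\{1,(\sum_{i<t}u_i^2)^{1/2}\}$, so that $\Phi=\mathbb EW_T$. We have
$$\sum_{t<T}\frac{u_t^2\,\mathbf 1\{W_{t+1}<1\}}{W_{t+1}}\le2W_T,\qquad \mathbb E\sum_{t<T}W_{t+1}=\sum_{t\ge1}\gamma^t\,\mathbb EW_t=H\Phi.$$
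By Cauchy–Schwarz,
$$q_\pi\le\Pr(W_T=1)+3\,\mathbb E\sum_{t<T}u_t\mathbf 1\{W_{t+1}<1\}\le(1+3\sqrt{2H})\,\phi\le5\sqrt H\phi.\qquad∎$$

The lower bound for partitions uses the following six-state MDP, with a parameter $p\in(0,1/8]$ and $\lambda=1-\gamma$.

- The states $\mathsf d_0,\mathsf d_1,\mathsf g$ are absorbing, each with one action.
- The initial state $\mathsf o$ has five actions. *Stay* is a self-loop, *quit* leads to $\mathsf g$, and *enter* leads to $\mathsf c_0$. For $j\in\{0,1\}$, *rare*$_j$ leads to $\mathsf c_j$ with probability $p$ and otherwise to $\mathsf d_j$.
- At $\mathsf c_j$, *stay* is a self-loop. The action *cross*$_j$ leads to $\mathsf g$ with probability $\lambda$ and otherwise to $\mathsf c_{1-j}$.

Put $v=1/(1+\gamma)$. We use six rewards, all zero except as listed.

| Task | Nonzero rewards | Optimal behavior |
|---|---|---|
| 1 | $r(\mathsf o,\text{stay})=\frac34$, $r(\text{enter})=1$ | stay |
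| 2 | $r(\mathsf o,\text{stay})=\frac12$, $r(\mathsf g)=1$ | quit |
| 3 | $r(\mathsf o,\text{stay})=\frac18$, $r(\mathsf c_0,\text{stay})=1$ | enter, stay |
| $4+j$ | $r(\mathsf d_j)=1$, $r(\mathsf c_j,\text{stay})=\frac18$, $r(\mathsf c_{1-j},\text{stay})=\frac12$ | rare$_j$, cross$_j$, stay |
| 6 | $r(\text{cross}_0)=r(\text{cross}_1)=1$, $r(\mathsf o,\text{stay})=\gamma v+\frac p{10}$ | stay |

In task 6, the true value of always crossing from $\mathsf c_j$ is $(1-\gamma)/(1-\gamma^2)=v$. In every task, the optimal policy crosses at most once, and does so with probability at most $p$.

**Lemma 8** (Every partition fails some task). *Fix a partition. Suppose that on unflagged pairs $\hat P_x$ is supported within the support of $P_x$, and that each unflagged cross$_j$ has $\hat P(\mathsf g\mid\text{cross}_j)\le(1-p)\lambda$. Then in one of the six tasks, the sub-optimality is at least $p/10$ for every $\kappa\ge0$.*

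*Proof.* All P-MDP values are at least $-\kappa$. So a flagged action is never chosen when another action at the same state has a larger reward. We go through the pairs in order, assuming in each case that the earlier ones are unflagged.

- If $(\mathsf o,\text{stay})$ is flagged, the planner leaves $\mathsf o$ in task 1. It earns at most $1-\gamma\le\frac14$ instead of $\frac34$.
- If the pair at $\mathsf g$ is flagged, leaving $\mathsf o$ in task 2 has P-MDP value at most $1-\gamma$. The planner stays, and earns $\frac12$ instead of $\gamma$.
- If *enter* is flagged, the planner avoids it in task 3. It earns at most $\frac18$ instead of $\gamma$.
- If *cross*$_j$ is flagged, the planner avoids it in task $4+j$. If it plays *rare*$_j$, it loses $\gamma p(\gamma^2/2-1/8)>p/10$. Otherwise it loses at least $\gamma(1/2-p)>p/10$.

If none of these pairs is flagged, consider task 6. Entering and always crossing has P-MDP value at least
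$$\frac{\gamma}{1+\gamma-\gamma p}\ge\gamma v+\frac{\gamma^2p}4>\gamma v+\frac p{10}.$$
So the planner leaves $\mathsf o$, and its true value is at most $\gamma v$. ∎

**Proof of Theorem 3: lower bounds.** We use $D_{\rm Hel}^2\le\chi^2$. In particular, a coin with probabilities $\frac12\pm\xi$ is consistent with a fair model and $u=4\xi$.

*All rules.* Give the initial state two actions. Each leads to one of two absorbing states, with rewards $1$ and $0$. The model makes both actions fair coins with $u=\phi$, and $u=0$ elsewhere. Let the action chosen by $\hat\pi$ succeed with probability $\frac12-\frac\phi4$, and the other with probability $\frac12+\frac\phi4$. The loss is $\gamma\phi/2$.

*Partitions.* In the six-state MDP, let the model be exact except that $\hat P(\mathsf g\mid\text{cross}_j)=(1-p)\lambda$. At these two pairs $\chi^2=p^2\lambda/\gamma$, so we may take $u=3p/\sqrt H$ there and $u=0$ elsewhere. Each optimal policy has exposure at most $3p^2/\sqrt H$. Apply Lemma 8 with $p=\min\{1/8,(\phi\sqrt H/3)^{1/2}\}$.

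*Memoryless rules.* Set
$$k=\lfloor\min\{H/20,\ \phi^{-2/3}\}\rfloor,\qquad\eta=\phi\sqrt k/40.$$
If $k<2$, the bound for all rules suffices. Otherwise $\gamma\ge0.975$, $\gamma^{2k}\ge0.9$ and $k\eta\le1/40$. We prove the lower bound $\eta/4$, which has the required order.

The model has an initial state $\mathsf o$, states $\mathsf c_i,\mathsf s_i^+,\mathsf s_i^-$ for $1\le i\le k$, and absorbing states $\mathsf c_{k+1},\mathsf d,\mathsf g$.

- At $\mathsf o$, *enter*$_i$ leads to $\mathsf c_i$ for $i\le k$. The action *rare* leads to $\mathsf c_1$ with probability $1/k$ and otherwise to $\mathsf d$.
- At $\mathsf c_i$, *risky*$_i$ leads to $\mathsf s_i^\pm$ with equal probabilities. The action *safe*$_i$ leads to $\mathsf g$ with probability $\eta$ and otherwise to $\mathsf s_i^\pm$ with equal probabilities.
- At $\mathsf s_i^\pm$, *stay* is a self-loop and *go* leads to $\mathsf c_{i+1}$.

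Put $u=40\eta$ on risky actions and $u=0$ elsewhere. The only nonzero rewards will be those at $\mathsf c_{k+1}$ and $\mathsf d$, and the rewards $z_i^\pm$ for staying at $\mathsf s_i^\pm$.

Suppose a memoryless rule has worst-case loss below $\eta/4$. Let $F_i^\pm(z)$ be the P-MDP value of always staying at $\mathsf s_i^\pm$ when the reward there is $z$. This function is affine and nondecreasing. The optimal P-MDP value satisfies
$$V(\mathsf s_i^\pm)=\max\{F_i^\pm(z_i^\pm),\ Q_i^\pm\},$$
where $Q_i^\pm$, the value of *go*, depends only on rewards beyond level $i$. The advantage of *safe*$_i$ over *risky*$_i$ equals $\ell_i(V(\mathsf s_i^+),V(\mathsf s_i^-))$ for an affine function $\ell_i$. Because the rule does not see the reward, $F_i^\pm$ and $\ell_i$ are the same in every task.

*Step 1: the rule rejects risky actions on a whole square of values.* Take $z^\pm\in[0.2,1]$ with $|z^+-z^-|\ge0.2$, and let $\bar z$ be their mean. Use these rewards at level $i$ and zero elsewhere. In the true MDP, let *risky*$_i$ lead to the worse state with probability $\frac12+10\eta$.

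The policy (*enter*$_i$, *safe*$_i$, *stay*) has zero exposure and value $\gamma^2(1-\eta)\bar z$. A policy choosing *risky*$_i$ earns at most $\gamma^2(\bar z-2\eta)$. A policy choosing *safe*$_i$, and *go* at either successor, loses at least $0.1\gamma^2(1-\eta)$. Both losses exceed $\eta/4$.

Hence every planner output chooses *safe*$_i$ and stays at both successors, so
$$\ell_i\big(F_i^+(z^+),F_i^-(z^-)\big)>0. \tag{6}$$
The left side is affine in $(z^+,z^-)$. A point of $[0.3,0.9]^2$ with $|z^+-z^-|<0.2$ lies between the two points $(\bar z\pm0.1,\bar z\mp0.1)$. Thus (6) holds on all of $[0.3,0.9]^2$.

*Step 2: it also rejects them in a task that needs them.* Define the *main task* by $P=\hat P$, all $z_i^\pm=0.3$, $r(\mathsf c_{k+1})=0.6$ and $r(\mathsf d)=1$. We claim that in this task $Q_i^\pm\le F_i^\pm(0.9)$.

To see this, fix $i$, change both $z_i^\pm$ to $0.9$, and change $r(\mathsf d)$ to $0$. This leaves $Q_i^\pm$ unchanged. The zero-exposure policy of Step 1 now earns more than $0.8$. A policy choosing *go* at either $\mathsf s_i^\pm$ earns at most $(0.9+0.6)/2=0.75$. So the planner must stay at both, which proves the claim.

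In the main task, $V(\mathsf s_i^\pm)$ therefore lies between $F_i^\pm(0.3)$ and $F_i^\pm(0.9)$. By (6), the planner chooses *safe*$_i$ for every $i$.

*Step 3: the resulting loss.* In the main task, let $\pi$ play *rare* and then always *risky* and *go*. Its exposure is at most $k^{-1}\cdot40\eta\sqrt k=\phi$. Its value is
$$\gamma\big(1-1/k+0.6\gamma^{2k}/k\big)\ge0.75.$$
If the planner does not play *rare*, it earns at most $0.6$, a loss above $\eta/4$. If it does, backward induction bounds its value from $\mathsf c_1$ by $0.6\gamma^{2k}(1-\eta)^k$, because this number exceeds $0.3$. Its loss is then at least
$$\frac\gamma k\cdot0.54\,\big(1-(1-\eta)^k\big)>\frac\eta4 .$$
Both cases contradict the assumption on the rule. ∎

## B Tabular Results: Proofs For Section 4.2

**Proof of Theorem 4.** The halting rule depends only on the counts, and it has $K\le1+\log_2N$ memory states. By compactness and continuity, some stationary $\pi$ maximizes $J(\pi)-18\Phi(\pi)$. This policy does not depend on the sampled next states.

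The proof of Corollary 2 uses (1) only for the functions $V(\cdot,m)$, where $V$ is the P-MDP value of $\pi$ or the optimal P-MDP value. We verify (1) for both.

Fix $s$ and $v\in[-1,1]^K$. Let $V^{s,v}$ solve the relevant Bellman equations away from $s$, with boundary values $V^{s,v}(s,m)=v_m$. It takes values in $[-1,1]$ and is independent of the samples drawn at $s$. By monotonicity and contraction of the Bellman operator, it is $1$-Lipschitz in $v$ in the sup norm, and it equals $V$ when $v=V(s,\cdot)$.

Let $v$ range over the grid of spacing $1/N$, and set $\iota=\log(4|S||A|K(2N+1)^K/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
$$|(\hat P_x-P_x)f|\le\sqrt{\frac{2\iota\,\mathrm{Var}_{P_x}f}{n(x)}}+\frac{4\iota}{3n(x)}$$
for every sampled $x=(s,a)$ and every such $f=V^{s,v}(\cdot,m)$.

Passing from the nearest grid point to $V(s,\cdot)$ changes the left side by at most $2/N$, and the standard deviation by at most $1/N$. For large $c_0$ we have $L\ge3\iota$, so (1) follows when $u(x)<1$. It is trivial when $u(x)=1$. The first claim now follows from the choice of $\pi$ and from $\Phi\le\sqrt L\,\Phi_n$.

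For $C$-covered data, we apply this conditionally on the counts. By the Chernoff bound, with probability at least $1-\delta$ we have $n(x)\ge N\mu(x)/2$ whenever $N\mu(x)\ge8\log(|S||A|/\delta)$. On this event $u(x)^2\le2L/(N\mu(x))$ for every $x$. Since $d^{\pi^*}$ is supported on at most $|S|$ pairs,
$$\mathbb E_{\pi^*}\sum_{t<T}u_t^2=\gamma H\sum_xd^{\pi^*}(x)u(x)^2\le\Psi:=\frac{2LC|S|H}N. \tag{7}$$
Jensen's inequality gives $\Phi(\pi^*)\le\sqrt\Psi$. ∎

**Proof of Proposition 5.** In this proof $u(x)=\min\{1,n(x)^{-1/2}\}$. Fix $z\in(0,1]$ and hidden signs $\theta_x$. The two actions are $a=\pm1$.

From $x$, the process exits with probability $\lambda(x)=\min\{1,u(x)^2/z^2\}$, and otherwise takes a step of the state-action chain of $\pi$. On exit, it moves to WIN with probability $\frac12+a\theta_xz/8$ and otherwise to LOSE. WIN has reward $1$, and all other rewards are zero. A wrong action at time $t$ thus costs $\gamma^{t+1}\lambda(x_t)z/4$. The law of the trajectory before exit depends on neither $\theta$ nor the actions.

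For $\xi\le1/4$, the KL divergence between coins with success probabilities $\frac12\pm\xi$ is at most $16\xi^2$. So the laws of the dataset before and after flipping one sign $\theta_x$ have divergence at most
$$2n(x)\lambda(x)\cdot16(z/8)^2\le\tfrac12 .$$
By Pinsker's inequality, under uniformly random signs each action is wrong with probability at least $1/4$. The average loss is therefore at least $z/16$ times the probability of exiting at a step $t<T$.

Let $W=\min\{1,(\sum_{t<T}u_t^2)^{1/2}\}$ along the chain without exits, so that $\mathbb EW=\phi$. On the event $W\ge z$ we have $\sum_{t<T}\lambda(x_t)\ge1$, and the exit probability is at least $1-1/e$. The average loss is thus at least $z\Pr(W\ge z)/26$.

There are at most $\log_2(8/\phi)$ powers of two in $(\phi/4,1]$. Summing over them,
$$\sum_z z\Pr(W\ge z)\ge\tfrac12\,\mathbb E\big[W\,\mathbf 1\{W\ge\phi/2\}\big]\ge\phi/4 .$$
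Choosing the best of these values of $z$ completes the proof. ∎

**Proof of Theorem 6.** *Upper bound.* Flag $x$ when $u(x)>\alpha:=\Psi^{1/3}H^{-1/6}$. We may assume $\alpha\sqrt H\le1$, since otherwise the claim is trivial. The concentration argument for Theorem 4 applies with $K=1$ and comparator $\pi^*$, so (5) holds. By (7), $q_{\pi^*}\le\Psi/\alpha^2$. The sub-optimality is therefore at most $15(H\Psi)^{1/3}$.

*Lower bound.* Take $k=\lfloor|S|/6\rfloor$ disjoint copies of the six-state MDP, start uniformly at their initial states, and set
$$p=\min\{1/8,\ (CkH^2/(4N))^{1/3}\}.$$
Let $\mu$ give mass $p/(HCk)$ to each crossing pair, and spread the remainder evenly over the other $10k$ pairs. Each of those receives at least $1/(Ck)$.

For any assignment of the six tasks to the copies, the optimal occupancy is at most $p/(Hk)$ on crossing pairs and at most $1/k$ elsewhere. So the data are $C$-covered.

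Call a copy *misleading* if each of its crossing pairs is either unsampled or has empirical probability at most $(1-p)\lambda$ of moving to $\mathsf g$. The two crossing pairs of a copy have total expected count at most $H/(2p^2)$. So with probability at least $1/2$, both counts $n$ satisfy $n\lambda p^2\le1$.

For such $n$, the probability that $\mathrm{Bin}(n,\lambda)\le(1-p)n\lambda$ is bounded below by a universal constant. When $n\lambda$ exceeds a large constant, this follows from the Berry–Esseen theorem, because $pn\lambda\le\sqrt{n\lambda}$ and $\lambda\le1/4$. Otherwise the binomial is zero with probability at least $e^{-2n\lambda}$.

Each copy is thus misleading with probability at least a universal $c_1>0$. It follows that the number $M$ of misleading copies is at least $c_1k/2\ge c_1|S|/24$ with probability at least $c_1/2$.

Condition on such a dataset and on the list of partitions. Assign tasks to copies independently and uniformly. By Lemma 8, the number of copies on which a given partition loses at least $p/10$, for every $\kappa$, stochastically dominates $\mathrm{Bin}(M,1/6)$. Take $c\le c_1/3456$.

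- If the list has one member, this number is at least $M/12$ with probability at least $1/12$.
- Otherwise $e^{c|S|}\ge2$. By Hoeffding's inequality, the probability that the number is below $M/12$ for some member is at most $e^{c|S|-M/72}\le e^{-c|S|}\le1/2$.

The loss in every copy is nonnegative. Hence, with probability at least $c_1/24$, every listed partition has sub-optimality at least $c_1p/240$. By averaging, the same holds for some fixed assignment of tasks. Substituting the value of $p$ and decreasing $c$ proves the theorem. ∎
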